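# Robust Planning with Narrow Intervals: Tight Bounds on the Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Local planners such as RTDP target state spaces too large to enumerate. We determine, up to a constant factor in the exponent, how many states any local planner must expand to estimate the robust value of a Stochastic Shortest Path problem (SSP) with interval probabilities. We assume bounded branching, total costs in $[0,1]$, probabilities known to relative precision $N^{-1/2}$, and trajectories with at most $KN$ steps and $D$ decisions. For fixed $K\ge1$, $D$ and error $\epsilon=e^{-\ell}\le 1/4$, and for $N$ large enough, the answer is $N^{\Theta(\kappa)}$, where

$$\kappa=\frac{K+\ell}{\ln\left(e+\frac{K}{D+\ell}+\frac{\ell}{K}\right)}. \tag{1}$$

At fixed accuracy, the degree is thus $\Theta(K/\ln K)$ for evaluating a plan. It rises to $\Theta(K)$ with $K$ decisions, and further decisions do not change its order. The algorithm has very large constant factors.

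## 1 Introduction

The transition probabilities given to a planner usually come from data or from experts, and are better described by intervals than by numbers [Givan *et al.*, 2000]. A robust planner minimizes its expected cost against an opponent who chooses within these intervals [Bagnell *et al.*, 2001]. When all states can be listed, a robust backup costs little more than an ordinary one [Nilim and El Ghaoui, 2005].

Buffet and Aberdeen [2005] sought the same guarantees in domains that cannot be listed. They made *Real-Time Dynamic Programming* (RTDP) [Barto *et al.*, 1995] robust, and proved that it converges in the limit. This leaves two questions: 1– how much of the state space a robust planner has to see, and 2– how much of that effort is due to robustness.

Earlier work avoids enumeration through

- sparse sampling [Kearns *et al.*, 2002], whose robust version, for total variation balls, has a cost exponential in the horizon [Shazman *et al.*, 2025];
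- function approximation, where guarantees depend on the approximation error [Li *et al.*, 2026]; and
- multilevel simulation, for expectations nested to a fixed depth [Syed and Wang, 2023; Şen *et al.*, 2026] and for semilinear heat equations with Lipschitz data [Hutzenthaler *et al.*, 2019].

None of these results gives a cost polynomial in the horizon for interval models on unstructured state spaces.

Our aim is to answer both questions for the narrow intervals that statistics produce. Of the order of $N$ observations per transition give a relative precision $N^{-1/2}$, and such errors start to matter over $N$ steps. We therefore write the horizon as $KN$, fix $K$, the number $D$ of decisions and the error $\epsilon$, and let $N$ grow. With bounded branching and bounded total cost, the number of expansions needed is polynomial in $N$, and its optimal degree has the order (1). Table 1 lists the main cases.

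Table 1: Optimal degree in $N$.

| Problem | Degree |
|---|---|
| Certain model, any $D$ and $\epsilon$ | $1$ |
| Evaluating a plan ($D=0$), fixed $\epsilon$ | $\Theta(K/\ln(e+K))$ |
| $1\le D\le K$, fixed $\epsilon$ | $\Theta(K/\ln(e+K/D))$ |
| $D\ge K$, fixed $\epsilon$ | $\Theta(K)$ |
| $\ell=\ln(1/\epsilon)\ge K$, any $D$ | $\Theta(\ell/\ln(e+\ell/K))$ |

A contraction argument gives a degree linear in $K$. The table shows that this is not optimal when decisions are few, and that it becomes optimal once there are about $K$ of them.

Section 2 sets up the problem. Section 3 presents the algorithm, and Section 4 the domains that give the matching lower bound. A discussion follows, and complete proofs are in the appendices.

## 2 Background

### 2.1 Uncertain Stochastic Shortest Path Problems

An uncertain SSP has a start state $s_0$, goal states, nonnegative transition costs, and an interval for each transition probability. A **local model** for a state-action pair is a distribution over its successors that respects the intervals. As in [Buffet and Aberdeen, 2005], the opponent chooses local models independently for different pairs.

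We assume that:

1. every trajectory from $s_0$ reaches a goal within $H$ steps, with total cost in $[0,1]$;
2. every trajectory meets at most $D$ **decisions**, i.e., states with several actions; and
3. there are at most $b$ actions per state and $b$ successors per action.

The number of states is unrestricted. The case $D=0$ is the worst-case evaluation of a given plan.

We unfold the SSP into its tree of histories. Its nodes are decisions, **chance nodes** (state-action pairs) and leaves. A state with one action is identified with its chance node. At a leaf, $J^*$ is the total cost of the trajectory. At a decision, it is the minimum of $J^*$ over the children. At a chance node $h$ with set of local models $\mathcal M_h$,

$$J^*(h)=\max_{p\in\mathcal M_h}\sum_{h'}p(h')J^*(h').$$

### 2.2 Narrow Intervals

Each chance node has a **reference model** $\bar p_h\in\mathcal M_h$, positive on all successors, which is used for simulation. The SSP has **precision** $N$ if the interval of each transition is contained in

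$$[(1-\rho)\bar p_h(h'),\ (1+\rho)\bar p_h(h')],\qquad \rho=N^{-1/2}.$$

For example, Buffet and Aberdeen use the intervals $p\pm z\sqrt{p(1-p)/n}$ obtained from $n$ samples. If all nonzero estimates are at least $p_{\min}$, these have precision $np_{\min}/z^2$.

We set $H=\lfloor KN\rfloor$. Under any policy, the opponent moves the law of the trajectory by at most $K$ in Kullback–Leibler divergence (KL). By Pinsker's inequality, robustness changes the value by at most $\sqrt{K/2}$. It is negligible for small $K$, and we study $K\ge1$.

### 2.3 Local Planners

A local planner initially knows only $s_0$. It may **expand** any state it has met, which reveals the state's actions, successors, costs, intervals and reference probabilities. It may randomize, and its other computations are unrestricted. RTDP and sparse sampling are examples.

Fix $K\ge1$, $D\ge0$, $b\ge2$ and $0<\epsilon\le1/4$, and let $\ell=\ln(1/\epsilon)$. We denote by $\mathcal C(N)$ the least number of expansions with which a local planner can output $\hat J$ satisfying $\mathbb E|\hat J-J^*(s_0)|\le\epsilon$ on every such SSP of precision $N$.

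## 3 Planning by Rounds

Finding a worst local model requires sorting successors whose values may differ by only $N^{-1/2}$. By simulation, this costs a power of $N$, and these powers multiply when such comparisons are nested. Our algorithm limits the nesting. It computes lower bounds $J_0\le J_1\le\dots\le J_k\le J^*$, and the opponent in $J_j$ makes fine comparisons only on $J_0,\dots,J_{j-1}$.

Enlarging an opponent's repertoire by rounds is a familiar idea [Hoffman and Karp, 1966; McMahan *et al.*, 2003]. Our contribution is the choice of repertoire and the bound on the number of rounds.

**Windows —** Let $\tau$ be a small constant, with $1/\tau$ an integer. We mark some nodes as **checkpoints**, starting with the root. The children of a decision checkpoint are checkpoints. From a chance checkpoint $v$, a **window** runs until it reaches a decision, reaches a leaf, or has made $\lfloor\tau N\rfloor$ transitions. Its end node $v'$ is a checkpoint.

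At most $D+1$ windows on a trajectory are cut short. So for $\tau$ small and $N$ large, a trajectory has at most $n=\lfloor2K/\tau\rfloor$ windows. We write $\mathcal M(v)$ for the set of laws of $v'$ that the opponent can produce, and $\bar P$ for the reference law.

**Soft Worst Models —** Given a function $\varphi$ of the end node, let

$$Q_\varphi=\arg\max_{Q\in\mathcal M(v)}\ \mathbb E_Q[\varphi]-\mathrm{KL}(Q\|\bar P).$$

The penalty keeps the opponent from disturbing anything that $\varphi$ does not reward. To approximate $Q_\varphi$, define, for a vector $x$ indexed by the children of $h$,

$$B_h(x)=\max_{p\in\mathcal M_h}\ (p-\bar p_h)\cdot x-\mathrm{KL}(p\|\bar p_h),$$

and let $p_h[x]$ be the maximizer. Starting from $W^0=0$, set

$$W^{m+1}(h)=\mathbb E_{\bar P}\Big[\varphi(v')+\sum_{h'}B_{h'}(W^m)\ \Big|\ h\Big]. \tag{2}$$

The sum runs along the trajectory from $h$ (included) to $v'$ (excluded). Let $\hat Q_\varphi\in\mathcal M(v)$ be the law generated by the local models $p_h[W^{10}]$.

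**Tests —** Put $Y_i=J_i(v')$. With a single $u$ uniform on $[0,1)$, round these values to

$$Z_i=\tau^2\lfloor Y_i/\tau^2+u\rfloor .$$

This rounding is unbiased, preserves order, and stays in $[0,1]$.

A **test** of round $j$ is a function $\psi$ of $Z_{<j}=(Z_0,\dots,Z_{j-1})$ with values in $[-1/\tau,1/\tau]$. It defines $\varphi(v')=\mathbb E_u\,\psi(Z_{<j})$, and we write $Q_\psi,\hat Q_\psi$ for $Q_\varphi,\hat Q_\varphi$. A **grid test** takes values in $\tau^2\mathbb Z$. The number of grid tests is finite and independent of $N$.

### 3.1 The Algorithm

Algorithm 1 defines $J_j$. All functions are evaluated on demand, and all expectations are estimated by multilevel simulation under the reference model (Appendix A.2).

**Algorithm 1** Value $J_j(v)$ of a checkpoint at round $j$

```
VALUE(v: checkpoint, j: round)
if v is a leaf then return its total cost
if v is a decision then return min over children v' of VALUE(v', j)
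for all grid tests ψ of round j do
  φ ← function built from ψ and VALUE(·,0), ..., VALUE(·,j−1)
  Q ← approximate soft worst model for φ in the window of v
  x[ψ] ← expectation of VALUE(v', j) under Q
end for
return max over ψ of x[ψ]
```

Tests of round $0$ are constants, so $J_0$ is the optimal cost under the reference model. A test of one round is also a test of the next, which gives $J_{j-1}\le J_j\le J^*$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $K\ge1$, $D\ge0$, $b\ge2$ and $0<\epsilon\le1/4$. For some $k\le C\kappa$ and some $\tau$, both independent of $N$, Algorithm 1 estimates $J^*(s_0)$ with expected error at most $\epsilon$ on every SSP of Section 2 with $N$ large enough. It uses $O(N^{40k+1})$ expansions and local backups, where the hidden constant depends only on $K,D,b,\epsilon$.*

Since $\kappa\ge1$, this gives $\mathcal C(N)\le N^{O(\kappa)}$ for large $N$.

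*Proof.* (outline; see Appendix A) Each round adds at most 40 to the degree, whereas the recursion over windows costs only a constant factor. It remains to bound $J^*-J_k$.

In each window, the tests of round $j$ can imitate the optimal opponent's effect on $J_0,\dots,J_{j-1}$. They miss its effect on $J_j$, but the total KL divergence missed, over all rounds and windows, is $O(K)$. A typical round thus misses $O(K/k)$, and chance supplies the missing effect with probability about $e^{-O(K/k)}$. One such success is needed per decision, and one at the end. This gives the condition $k\,e^{-O(K/k)}\gtrsim D+\ell$, and hence the bound when $D+\ell\le K$. A contraction argument that does not involve $D$ covers the other cases. □

## 4 Hard Domains

All random transitions in this section are coins $x_t=\pm1$, whose probabilities lie in $[(1-\rho)/2,(1+\rho)/2]$. This is the source of Santha and Vazirani [1986]. The cost is $0$ or $1$, and is paid on a final deterministic step, so one expansion reveals at most one cost. The shape of the tree is known to the planner. Only the costs are hidden.

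### 4.1 Relay

A **block** consists of $L=\lfloor wN\rfloor$ coins, for a constant $w>0$. A **relay** is a block that transmits a hidden label $y\in\{0,1\}$. It uses two random variables $\zeta_0,\zeta_1$ with $\mathbb E\zeta_y^2=1$ and $\mathbb E|\zeta_1|>\mathbb E|\zeta_0|$, whose characteristic functions agree near the origin. It also uses a trigonometric polynomial $f:\mathbb R\to[0,1]$ that imitates a threshold.

Draw $\xi_1,\dots,\xi_L$ independently, distributed as $\zeta_y/\sqrt L$. Then, independently for each outcome $x\in\{\pm1\}^L$, give $x$ the output label $1$ with probability $f(\xi\cdot x)$, and $0$ otherwise.

The opponent can shift $\xi\cdot x$ by $\rho\|\xi\|_1$. This is usually enough to obtain output $1$ when $y=1$, and usually not when $y=0$. Yet any $c\sqrt N$ output labels, for a small constant $c$, have the same joint law in both cases.

Matching distributions while separating their absolute means is the method of Lepski *et al.* [1999]. The resulting property is bounded indistinguishability [Bogdanov *et al.*, 2016].

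### 4.2 Chain

A **chain** of length $k$ starts with a relay on a root label. Each output label feeds a fresh relay, and so on for $k$ levels. The cost is the last label. There are no decisions, and a single transmission error can reverse the result.

### 4.3 Stack with Vetoes

Decisions allow errors to be repaired, in the manner of backtracking over a noisy channel [Schulman, 1992; Feige *et al.*, 1994]. The domain keeps a stack of labels, with the root label permanently at height $0$. Given integers $T$ and $s$, it runs $4T$ stages of three parts:

1. A block of coins is tossed. Its majority signals `push` or `pop`.
2. A fresh chain of $s$ relays turns the top label into a *candidate*. At height $T$ or more, the coins are ignored and the candidate is a copy of the top label.
3. The player accepts or vetoes the stage, with at most $T$ vetoes overall. If it accepts, the candidate is pushed or the top is popped, according to the signal.

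The cost is the final label at height $T$, or $0$ if the stack is lower. Pops repair the errors that hurt the opponent, and vetoes repair those that hurt the player.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all fixed $K\ge1$, $D\ge0$, $b\ge2$ and $0<\epsilon\le1/4$, we have $\mathcal C(N)\ge N^{c\kappa}$ for all sufficiently large $N$.*

*Proof.* (outline; see Appendix B) If $k$ relays separate every cost from the root label, then $\Omega(N^{k/2})$ costs must be read to learn anything about that label. We choose a chain or a stack with $k=\Omega(\kappa)$ in which the root label changes the mean robust value by more than $2\epsilon$. □

## 5 Discussion and Conclusion

In the temporal planning domain of [Buffet and Aberdeen, 2005], one task probability is shared by many transitions. Treating these transitions as independent simplifies the backups, at the price of some pessimism. Theorem 2 shows that it also has a price in expansions.

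Indeed, consider a fixed plan over at most $H$ tasks with binary outcomes, each run at most once, and suppose the opponent must fix one probability per task. The expected cost is affine in each probability, so its maximum is at one of at most $2^H$ vertices. For each vertex, the importance weight relative to the reference model has second moment at most $e^K$. A median of $O(H+\ell)$ means, each over $O(e^K/\epsilon^2)$ simulated trajectories, estimates all vertices at once. This takes $O(N^2)$ expansions for every fixed $K$, although the maximization may be slow. Our chains are such plans, with one task per coin. So the independence assumption alone raises the degree from at most $2$ to $\Theta(K/\ln K)$.

Value estimates also yield a policy. At each decision, estimate every action within $\epsilon/(2bD)$ and take the best. The expected loss is at most $\epsilon/D$ per decision, hence at most $\epsilon$ against any opponent.

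Our results have limits. The number of grid tests is doubly exponential in $k$, so Algorithm 1 is not a practical planner. The bounds are not claimed to match when $K$, $D$ or $\ell$ grows with $N$. The intervals must be narrow in relative terms, so the opponent cannot forbid a transition. The exact constant in the degree is open.

**Conclusion —** For bounded-horizon SSPs with narrow intervals, we have determined the optimal polynomial degree of robust local planning up to an absolute constant, jointly in the uncertainty, the number of decisions and the accuracy. This degree is $1$ for a certain model and is unbounded in $K$ for an uncertain one, whatever local planner is used.

## A Complete Proof of Theorem 1

We choose $k$ first, then $\tau\le1/4$ small enough, then $N$ large enough (in particular $\rho\le1/2$). Constants in $O(\cdot)$ may depend on $K,D,b,\epsilon,k$. They depend on $\tau$ only in A.2, and never on $N$ or on the SSP.

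### A.1 Soft Worst Models

Let $\mathrm{sd}_h(x)$ be the standard deviation of $x$ under $\bar p_h$, and let $\|z\|_h^2=\sum_i z_i^2/\bar p_h(i)$. Every local model satisfies $\|p-\bar p_h\|_h\le\rho$. Hence every $Q\in\mathcal M(v)$ satisfies

$$\mathrm{KL}(Q\|\bar P)\le\tau,\qquad \mathbb E_{\bar P}[(dQ/d\bar P)^2]\le e^\tau. \tag{3}$$

The interval constraints are linear in the probabilities of reaching nodes, so $\mathcal M(v)$ is a convex polytope. All its members have full support. With $F_\varphi(Q)=\mathrm{KL}(Q\|\bar P)-\mathbb E_Q\varphi$, first-order optimality gives the inequality of Csiszár [1975]:

$$F_\varphi(Q)\ge F_\varphi(Q_\varphi)+\mathrm{KL}(Q\|Q_\varphi)\qquad\text{for all }Q\in\mathcal M(v). \tag{4}$$

Adding two instances of (4) bounds the symmetrized KL divergence between $Q_\varphi$ and $Q_{\varphi'}$ by $(Q_\varphi-Q_{\varphi'})\cdot(\varphi-\varphi')$. Pinsker's inequality then gives

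$$\|Q_\varphi-Q_{\varphi'}\|_1\le\|\varphi-\varphi'\|_\infty. \tag{5}$$

At a single node, the symmetrized divergence between local models $p,p'$ is at least $\|p-p'\|_h^2/2$. The same argument gives the first inequality below, and Cauchy–Schwarz gives the second:

$$\|p_h[x]-p_h[x']\|_h\le2\,\mathrm{sd}_h(x-x'),\qquad |B_h(x)-B_h(x')|\le\rho\,\mathrm{sd}_h(x-x'). \tag{6}$$

Note also that $B_h(0)=0$.

**Lemma 1.** *For every chance checkpoint $v$ and every test $\psi$ of round $j$, we have $J_j(v)\ge\mathbb E_{Q_\psi}[Y_j]-7\tau^2$.*

*Proof.* By (5), rounding $\psi$ to a grid test moves $Q_\psi$ by at most $\tau^2$. It suffices to show that $\|Q_\varphi-\hat Q_\varphi\|_1\le6\tau^2$ when $|\varphi|\le1/\tau$. We use a Picard estimate of the kind introduced by Pardoux and Peng [1990].

Let $W$ be the fixed point of (2). By the chain rule for KL and backward induction, $Q_\varphi$ is generated by the local models $p_h[W]$. For a function $X$ on the window, put

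$$\|X\|_*^2=\max_h\ \mathbb E_{\bar P}\Big[\sum_{h'}\mathrm{sd}_{h'}(X)^2\ \Big|\ h\Big].$$

Suppose that $X(h)=\mathbb E_{\bar P}[\chi(v')+\sum_{h'}g(h')\mid h]$ with $|g(h')|\le\rho\,\mathrm{sd}_{h'}(X')$. The sum has at most $\tau N$ terms, so its $L^2$ norm is at most $\sqrt\tau\|X'\|_*$. Moreover, $X$ plus the accumulated $g$ is a martingale with conditional variances $\mathrm{sd}_{h'}(X)^2$. Therefore

$$\|X\|_*\le\|\chi\|_\infty+\sqrt\tau\,\|X'\|_*.$$

Taking $X=X'=W$ gives $\|W\|_*\le2/\tau$. Taking $X=W-W^{m+1}$ and $X'=W-W^m$ gives, by induction, $\|W-W^m\|_*\le2\tau^{m/2-1}$.

For $p=p_h[W]$ and $\hat p=p_h[W^{10}]$, we have $\|p-\hat p\|_h\le2\rho$. With (6),

$$\mathrm{KL}(p\|\hat p)\le2\|p-\hat p\|_h^2\le8\rho\,\mathrm{sd}_h(W-W^{10}).$$

The chain rule, Cauchy–Schwarz and (3) now yield

$$\mathrm{KL}(Q_\varphi\|\hat Q_\varphi)\le8e^{\tau/2}\sqrt\tau\cdot2\tau^4\le16\tau^4.$$

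Pinsker's inequality concludes. □

### A.2 Cost of a Round

A function on nodes has **order** $a\ge1$ if, at any node and for any $\delta\in(0,1]$, it can be estimated with $L^2$ error $\delta$ using $O(N^a\delta^{-3})$ expansions and backups. A fixed Lipschitz function of a fixed number of such functions has order $a$ too.

Expectations also preserve the order, by multilevel simulation [Giles, 2008]. Let $X$ be a function of a simulated trajectory, with $\|X\|_2=O(1)$. Suppose that, on this trajectory, we can compute $X_i$ with $\|X_i-X\|_2\le2^{-i}$ at cost $O(N^a8^i)$. Put $X_{-1}=0$. For $i=0,\dots,m$, average $6^{m-i}$ independent copies of $X_i-X_{i-1}$, and add these averages. The bias is at most $2^{-m}$. The variance is $O(\sum_i6^{i-m}4^{-i})=O(4^{-m})$, and the cost is $O(N^a\sum_i6^{m-i}8^i)=O(N^a8^m)$.

**Lemma 2.** *$J_j$ has order $40j+1$.*

*Proof.* Let $j\ge1$, and suppose that $J_0,\dots,J_{j-1}$ have order $a$. For a grid test, $\varphi$ is a Lipschitz function of these values, thanks to the average over $u$. So $\varphi$ and $W^1$ have order $a$.

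The integrand of (2) has $L^2$ norm $O(1)$, by the proof of Lemma 1. By (6), it is approximated within $O(\delta)$ from $O(N)$ estimates of $W^m$, each with error $\delta/N$. Each iteration thus adds at most $4$ to the order, and $W^{10}$ has order $a+36$.

Next, $\mathbb E_{\hat Q_\varphi}[Y_j]=\mathbb E_{\bar P}[\Lambda Y_j]$, where $\Lambda$ is the product of the ratios $p_h[W^{10}]/\bar p_h$ along the window. At each node $h$ on the trajectory, estimate $W^{10}$ at all children with error $\delta/N$, using fresh randomness. Use the resulting local models to form $\hat\Lambda$.

Every factor of $\Lambda$ or $\hat\Lambda$ has conditional second moment at most $1+\rho^2$. Replacing the factors one at a time and using (6) gives $\|\hat\Lambda-\Lambda\|_2=O(\delta)$, at cost $O(N^{a+40}\delta^{-3})$. If $\hat Y_j\in[0,1]$ estimates $Y_j$ with conditional error $\delta$, then (3) gives

$$\|\hat\Lambda\hat Y_j-\Lambda Y_j\|_2\le\|\hat\Lambda-\Lambda\|_2+e^{\tau/2}\delta=O(\delta).$$

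So if $J_j$ has order $a+40$ at the next checkpoints, it has the same order at $v$. The maximum over grid tests and the minimum over actions also preserve the order. A trajectory has at most $n+D+1$ checkpoints, a number independent of $N$, so backward induction concludes. For $j=0$, the same induction with $\Lambda=1$ gives order $1$. □

### A.3 Imitating the Opponent in a Window

**Lemma 3.** *Let $P\in\mathcal M(v)$, and take expectations over $v'\sim P$ and $u$. There are positive random variables $r_0,\dots,r_k$, where $r_j$ is a function of $Z_{\le j}$, such that:*

*(a) $\mathbb E r_j=1$ and $\mathbb E\big|\mathbb E[r_j\mid Z_{<j}]-1\big|\le\tau^2$;*

*(b) $\mathbb E[r_jZ_j]\le J_j(v)+7\tau^2$;*

*(c) for all $i\le k$ and all constants $\alpha_j\in[0,1]$,*

$$\mathbb E\prod_{j\le i}\Big(\alpha_jr_j+\frac{1-\alpha_j}{r_j}\Big)\le e^{9\tau}.$$

*Proof.* Write $Q^{<j}$ for the law of $Z_{<j}$ under $Q$. For $j=0,\dots,k+1$, let $Q_j$ minimize over $\mathcal M(v)$ the function

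$$G_j(Q)=\mathrm{KL}(Q\|\bar P)+\tau^{-1}\|Q^{<j}-P^{<j}\|_1 .$$

The second term is the maximum of $\mathbb E_P\psi-\mathbb E_Q\psi$ over tests $\psi$ of round $j$. By the minimax theorem, there is a saddle point $(Q_j,\psi_j)$, and so $Q_j=Q_{\psi_j}$. By (4),

$$G_j(Q)\ge G_j(Q_j)+\mathrm{KL}(Q\|Q_j).$$

Now $0\le G_j\le G_{j+1}$, and $G_j(Q_j)\le G_j(P)\le\tau$ by (3). Taking $Q=Q_{j+1}$ and summing gives

$$\sum_{j=0}^k\mathrm{KL}(Q_{j+1}\|Q_j)\le\tau,\qquad \|Q_j^{<j}-P^{<j}\|_1\le\tau^2. \tag{7}$$

Define $r_j=\mathbb E[dQ_j/dP\mid Z_{\le j}]$. Then (a) follows from (7). As the rounding is unbiased, $\mathbb E[r_jZ_j]=\mathbb E_{Q_j}[Y_j]$, and (b) follows from Lemma 1.

For (c), put $d_j=r_j-1$. The ratio $dQ_j/dP$ is a product of at most $\tau N$ factors. Each has conditional mean $1$, lies in $[1/3,3]$, and is within $4\rho$ of $1$. So all moments of fixed order, positive or negative, of the partial products are $O(1)$. Burkholder's inequality then gives $\|dQ_j/dP-1\|_m=O(\sqrt\tau)$ for each fixed $m$. By Jensen's inequality,

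$$\|d_j\|_m=O(\sqrt\tau),\qquad\|1/r_j\|_m=O(1). \tag{8}$$

The $j$-th factor in (c) equals $1+(2\alpha_j-1)d_j+(1-\alpha_j)d_j^2/r_j$. Expanding the product, and using (8) and $\mathbb Ed_j=0$, bounds its expectation by

$$1+\sum_j\mathbb Ed_j^2+\sum_{j'<j}|\mathbb E\,d_{j'}d_j|+O(\tau^{3/2}).$$

For a cross term, let $d'=\mathbb E[d_j\mid Z_{<j}]$. By (a) and (8), $\|d'\|_2\le\|d'\|_1^{1/3}\|d'\|_4^{2/3}=O(\tau)$. Hence $\mathbb E\,d_{j'}d_j=\mathbb E\,d_{j'}d'=O(\tau^{3/2})$.

For the squares, (8) gives $\mathbb Ed_j^2=4\,\mathbb E(\sqrt{r_j}-1)^2+O(\tau^{3/2})$. The last expectation is the squared Hellinger distance between $P^{\le j}$ and $Q_j^{\le j}$. A squared Hellinger distance is at most the $L^1$ distance and at most the KL divergence, and it decreases under marginalization. The triangle inequality through $Q_{j+1}^{\le j}$ therefore bounds it by $2\tau^2+2\,\mathrm{KL}(Q_{j+1}\|Q_j)$.

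By (7), the expectation in (c) is at most $1+8\tau+O(\tau^{3/2})$, which is at most $e^{9\tau}$ for $\tau$ small. □

### A.4 Few Decisions

**Lemma 4.** *Let $\lambda=\ln(8/\epsilon)$. If*

$$(k+1)\exp\Big(-\frac{18K+\lambda}{k+1}\Big)>4(D+\lambda), \tag{9}$$

*then $J^*(s_0)-J_k(s_0)\le\epsilon/4+O(\tau)$.*

*Proof.* Let the opponent play optimally. Every randomized policy then has expected cost at least $J^*(s_0)$. We construct one whose expected cost is close to $J_k(s_0)$. It is used only in this proof, and works like repeated rejection sampling.

The policy keeps weights $q_0,\dots,q_k\in(0,1]$, initially $1$, and a top index $i$, initially $k$.

- After a window, it draws $u$ and replaces $q_j$ by $\min(1,q_jr_j)$ for each $j\le i$. Here the $r_j$ come from Lemma 3, applied to the opponent's law in that window.
- At a decision or a leaf, it makes *attempts*. An attempt succeeds with probability $q_i$, in which case $q_i$ is reset to $1$ and the attempts stop. Otherwise $q_i$ is frozen, $i$ decreases by one, and a new attempt is made.
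- After a success at a decision, it takes an action minimizing $J_i$.

If $i$ reaches $-1$, the policy has *failed* and plays arbitrarily.

*Step 1: cost without failure.* For a nondecreasing vector $y\ge0$, define

$$\Psi_{-1}=0,\qquad\Psi_j(q,y)=q_jy_j+(1-q_j)\Psi_{j-1}(q,y).$$

Note that $\Psi_{j-1}\le y_j$. At a checkpoint $v$, we follow the potential $\Psi_i(q,J(v))$, where $J(v)=(J_0(v),\dots,J_k(v))$.

An attempt preserves its expectation. After a success it equals $J_i(v)$, and the chosen action leaves it unchanged.

For a window, let $q'$ be the new weights and $\tilde\Psi_j=\Psi_j(q',Z)$. This is a function of $Z_{\le j}$ with values in $[0,1]$. Since $Z_j\ge\tilde\Psi_{j-1}$ and $q'_j\le q_jr_j$,

$$\tilde\Psi_j\le\tilde\Psi_{j-1}+q_jr_j(Z_j-\tilde\Psi_{j-1}).$$

By (a) and (b),

$$\mathbb E\tilde\Psi_j\le q_jJ_j(v)+(1-q_j)\,\mathbb E\tilde\Psi_{j-1}+8\tau^2.$$

Induction on $j$ gives $\mathbb E\tilde\Psi_i\le\Psi_i(q,J(v))+8(k+1)\tau^2$. Replacing $Z$ by $Y$ adds at most $\tau^2$.

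Over at most $n$ windows, the expected potential thus rises by $O(\tau)$. It starts at $J_k(s_0)$. It ends at the total cost, or at $0$ after a failure. So

$$J^*(s_0)\le J_k(s_0)+\Pr(\text{failure})+O(\tau).$$

*Step 2: probability of failure.* Let $\omega(q)=(q+1/q)/2$, and let $\Theta=\prod_{j=0}^k\omega(q_j)$, frozen weights included. Attempts do not increase $\Theta$. With $\alpha=q^2/(1+q^2)$,

$$\omega(\min(1,qr))\le\omega(qr)=\omega(q)\big(\alpha r+(1-\alpha)/r\big).$$

By (c), the final value of $\Theta$ has expectation at most $e^{9\tau n}\le e^{18K}$.

Let $\Gamma$ start at $1$, be halved at each successful attempt, and be multiplied by $e^{q_i/2}$ at each unsuccessful one. Since $q/2+(1-q)e^{q/2}\le1$ on $[0,1]$, $\Gamma$ is a supermartingale.

By Markov's inequality, with probability at least $1-\epsilon/4$ the final values satisfy $\Theta\le e^{18K+\lambda}$ and $\Gamma\le e^\lambda$. Suppose that this holds and that the policy has failed. Then all $k+1$ weights are frozen, and there were at most $D$ successes. The bound on $\Gamma$ gives $\sum_jq_j\le2(D+\lambda)$. As $\omega(q)\ge1/(2q)$, the bound on $\Theta$ and the arithmetic-geometric mean inequality give

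$$\sum_jq_j\ge\frac{k+1}2\exp\Big(-\frac{18K+\lambda}{k+1}\Big).$$

This contradicts (9). Hence $\Pr(\text{failure})\le\epsilon/4$. □

### A.5 Any Number of Decisions

**Lemma 5.** *With $\beta=32(e+\ell/K)$, we have $J^*(s_0)-J_k(s_0)\le e^{4\beta K}(32/\beta)^{k/2}+O(\tau)$.*

*Proof.* Put $\sigma=\sqrt{2\tau}$ and $a=1+\beta\sigma^2$. In a window, let $\bar{\mathbb E}$ and $\mathrm{sd}$ denote the mean and standard deviation of a function of the end node under $\bar P$. By (3), $|\mathbb E_QX-\bar{\mathbb E}X|\le\sigma\,\mathrm{sd}(X)$ for $Q\in\mathcal M(v)$. We also use the Cauchy–Schwarz inequality

$$(x+\sigma y)^2\le a(x^2+y^2/\beta). \tag{10}$$

At a checkpoint $v$, let $m$ be $n$ minus the number of completed windows. Suppose that $J^*-J_{j-1}\le A_m:=Ma^m$ at all checkpoints. Define

$$X=J_j-J_{j-1}\in[0,A_m],\qquad E=(J^*-J_j-8m\tau^2)_+,\qquad \Phi=E^2+\tfrac{16}\beta(A_m-X)^2 .$$

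We show by backward induction that $\Phi\le32A_m^2/\beta$. This is clear at leaves. At a decision, moving to a child that minimizes $J_j$ cannot decrease $E$ or increase $X$, so it cannot decrease $\Phi$.

In a window, let $P$ be optimal for $J^*$, and let $Q=Q_\psi$ for the test $\psi=Z_{j-1}/\tau$. By (3), $\mathbb E_QY_{j-1}\ge\mathbb E_PY_{j-1}-\tau^2$. With Lemma 1, this gives

$$E(v)\le\mathbb E_PE+|\mathbb E_PX-\mathbb E_QX|\le\bar{\mathbb E}E+\sigma\big(\mathrm{sd}(E)+2\,\mathrm{sd}(X)\big).$$

By (10) and $\beta\ge2$,

$$E(v)^2\le a\big(\bar{\mathbb E}[E^2]+\tfrac8\beta\mathrm{sd}(X)^2\big).$$

The law attaining $J_{j-1}(v)$ is still available at round $j$, so $X(v)\ge\bar{\mathbb E}X-\sigma\,\mathrm{sd}(X)$. By (10) again,

$$(A_{m-1}-X(v))_+^2\le a\big(\bar{\mathbb E}[(A_{m-1}-X)^2]-\tfrac12\mathrm{sd}(X)^2\big).$$

Finally, $(A_m-x)^2\le(A_{m-1}-x)_+^2+A_m^2-A_{m-1}^2$ for $x\in[0,A_m]$. When the last three inequalities are combined, the terms in $\mathrm{sd}(X)$ cancel:

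$$\Phi(v)\le a\,\bar{\mathbb E}\Phi+\tfrac{16}\beta(A_m^2-A_{m-1}^2)\le\frac{A_m^2}\beta\Big(\frac{32}a+16-\frac{16}{a^2}\Big)\le\frac{32A_m^2}\beta .$$

So the hypothesis holds for $J_j$, with $M$ replaced by $\sqrt{32/\beta}\,M+8n\tau^2$. It holds for $J_0$ with $M=1$. We conclude by iterating $k$ times, since $a^n\le e^{4\beta K}$ and $n\tau^2=O(\tau)$. □

### A.6 Choice of $k$

Suppose first that $D+\ell\le K$. Put $R=K/(D+\ell)\ge1$ and $k=\lceil42K/\ln(e+R)\rceil$. As $\ell\ge\ln4$, we have $\lambda\le5\ell/2$, and so $18K+\lambda\le21K$. The left side of (9) is then at least

$$\frac{42R\,(D+\ell)}{\sqrt{e+R}\,\ln(e+R)}>10(D+\ell)\ge4(D+\lambda),$$

and Lemma 4 applies.

If $D+\ell>K$, use Lemma 5. Its main term is $e^{128(eK+\ell)}(e+\ell/K)^{-k/2}$. This is at most $\epsilon/4$ when $k$ is a large enough absolute multiple of $(K+\ell)/\ln(e+\ell/K)$.

In both cases $k\le C\kappa$, and $0\le J^*(s_0)-J_k(s_0)\le\epsilon/2$ for $\tau$ small. Lemma 2 with $\delta=\epsilon/2$ completes the proof of Theorem 1. □

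## B Complete Proof of Theorem 2

For a function $F$ on the outcomes of a block, let $\mathcal E[F]$ be its largest expectation over the opponent's strategies. It is computed by applying, at each coin, the map

$$(a,a')\mapsto\tfrac12(a+a')+\tfrac\rho2|a-a'|. \tag{11}$$

Limits are taken as $N\to\infty$, with all other parameters fixed. We write $o_P(1)$ for a term tending to $0$ in probability.

### B.1 Construction of the Relay

**Lemma 6.** *There are random variables $\zeta_0,\zeta_1$ with $\mathbb E\zeta_y^2=1$ and $\mu_1:=\mathbb E|\zeta_1|>\mu_0:=\mathbb E|\zeta_0|$, whose characteristic functions agree on some interval $[-\theta,\theta]$ with $\theta>0$.*

*Proof.* Let $g$ be a real Schwartz function whose Fourier transform is $1$ on $[-1,1]$. For small $t>0$, put $\nu=(\delta_t+\delta_{-t})/2$ and $d=g*(\nu-\delta_0)$. By Taylor's formula, $\int(1+|x|)\,|d(x)|\,dx=O(t^2)$.

Consider the positive measures $\nu+d_-(x)\,dx$ and $\delta_0+d_+(x)\,dx$. Their difference is $\nu-\delta_0-d$, whose Fourier transform vanishes on $[-1,1]$. They therefore have equal masses and equal second moments. Their first absolute moments are at least $t$ and $O(t^2)$, respectively. Fix $t$ small, normalize, and rescale. □

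Let $c_0=(\mu_1-\mu_0)/3\le1/3$. With $\mathcal N$ a standard normal variable, put $p(w)=\Pr(\mathcal N>c_0\sqrt w)$. For an absolute $c_1>0$,

$$2p(w)\le e^{-c_0^2w/2},\qquad 1-2p(w)\ge c_1\min(1,\sqrt w). \tag{12}$$

**Lemma 7.** *For each $w>0$ there is a trigonometric polynomial $f:\mathbb R\to[0,1]$ with the following property. With probability tending to $1$ over $\xi$, the quantity $\mathcal E[f(\xi\cdot x)]$ is at least $1-p(w)$ for input label $1$, and at most $p(w)$ for input label $0$.*

*Proof.* In probability, $\|\xi\|_2\to1$, $\max_t|\xi_t|\to0$ and $\rho\|\xi\|_1\to\mu_y\sqrt w$.

Let $f^*$ be continuous and nondecreasing, and rise from $0$ to $1$ on the middle third of $[\mu_0\sqrt w,\mu_1\sqrt w]$. By backward induction, the values for $f^*$ are nondecreasing in the partial sum of $\xi\cdot x$. So it is optimal to give each coin the mean $\rho\,\mathrm{sign}(\xi_t)$. By the central limit theorem, in probability,

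$$\mathcal E[f^*(\xi\cdot x)]\to\mathbb E f^*(\mathcal N+\mu_y\sqrt w).$$

This limit satisfies the required inequalities strictly.

Under any strategy, $\mathbb E(\xi\cdot x)^2\le2\|\xi\|_2^2+2\rho^2\|\xi\|_1^2$, and the right side converges in probability. By Chebyshev's inequality, it suffices that $f$ take values in $[0,1]$ and be uniformly close to $f^*$ on a long enough interval. A Fejér mean of a continuous, periodic, $[0,1]$-valued extension from that interval has both properties. □

### B.2 The Root Label Is Hidden

The **rank** of a label is the number of relays separating it from the root label. Let $\Omega$ bound the frequencies of $f$, and let $r=\lfloor\theta\sqrt L/\Omega\rfloor$.

**Lemma 8.** *Any set of fewer than $(r+1)^k$ labels of rank $k$ has a joint law that does not depend on the root label. This holds even if a label feeds several independent relays.*

*Proof.* In one relay, the joint law of at most $r$ outputs is determined by the numbers $\mathbb E\prod_{x\in I}f(\xi\cdot x)$ with $|I|\le r$. Expanding $f$ writes these in terms of the characteristic function of $\zeta_y$ at points of modulus at most $r\Omega/\sqrt L\le\theta$. They do not depend on $y$. By independence, the same holds for $r$ outputs spread over several relays with the same input.

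We now use induction on $k$, the case $k=0$ being empty. Given the labels of rank $1$, their families of descendants are independent. At most $r$ of these labels have $(r+1)^{k-1}$ or more descendants in the set. By induction, the values of the others do not affect the law of the set. This law thus depends on the root label only through at most $r$ labels of rank $1$, hence not at all. □

In a chain of length $k$, each cost is a specified label of rank $k$. In a stack, each cost is $0$ or a specified label of rank $k=Ts$. Which label it is depends only on the signals and vetoes.

The probability of a transcript of an adaptive planner is determined by the joint law of the costs that it reads. With fewer than $(r+1)^k$ expansions, the planner's output therefore has the same law under both root labels.

Let $\Delta$ be the mean of $J^*(s_0)$ under root label $1$, minus its mean under root label $0$. Expected error at most $\epsilon$ would force $\Delta\le2\epsilon$. So

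$$\liminf\Delta>2\epsilon\quad\Longrightarrow\quad\mathcal C(N)\ge(r+1)^k\ge N^{k/3}\ \text{ for large }N. \tag{13}$$

### B.3 The Root Label Changes the Value

The opponent sees the whole instance. We first check that it cannot exploit the independent fluctuations of the subtrees.

**Lemma 9.** *If the values $F(x)\in[0,1]$ are independent, then $\mathbb E\big|\mathcal E[F]-\mathcal E[\mathbb EF]\big|\le5\rho+0.8^L$ for $\rho\le1/8$.*

*Proof.* The map (11) is $(1+\rho)/2$-Lipschitz in each argument. By the Efron–Stein inequality, the value of a node at height $t$ has standard deviation at most $((1+\rho)/\sqrt2)^t\le0.8^t$. Exchanging (11) with the expectation at height $t+1$ therefore makes an error of at most $\rho\,0.8^t$. The map is $1$-Lipschitz for the maximum norm, so these errors add up to at most $5\rho$. □

**Chain —** Let $m_j^y$ be the mean value of a chain of length $j$ with root label $y$, and let $\Delta_j=m_j^1-m_j^0$, so that $\Delta_0=1$. Given the weights $\xi$ of the first relay, the subtrees are independent, with means $m^0_{j-1}+\Delta_{j-1}f(\xi\cdot x)$. Lemmas 7 and 9 give, by induction,

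$$\Delta_k\ge(1-2p(w))^k-o(1). \tag{14}$$

**Stack —** Write $p=p(w)$. We claim that

$$(s+1)p\le1/40\quad\Longrightarrow\quad\Delta\ge4/5-o(1). \tag{15}$$

At a node between two blocks, let $m$ be the number of blocks left, and $z$ the number of *faults* so far, as defined below. We condition on all labels created on the path to this node. The law of its subtree then depends on one of finitely many configurations, so the $o_P(1)$ terms below are uniform.

*Root label 1.* The *intended* signal is `push` if all labels in the stack are $1$, and `pop` otherwise. A fault is a signal different from the intended one, or a relay with input $1$ and output $0$.

Let $t$ be the height of the stack, and $t_1$ the length of its initial run of ones above the root. The score $2t_1-t$ rises by one in an accepted stage without faults. It is unchanged by a vetoed stage, and falls by at most one in any stage. With at most $T$ faults and $T$ vetoes, the final score is at least $2T-T=T$. Then $t_1\ge T$, and the cost is $1$.

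We deduce by backward induction that

$$J^*\ge1-(z+pm)/T-o_P(1).$$

This holds at leaves, and is preserved by the minimum at a decision. At a block, the subtrees are independent given the block's weights (if any), so Lemma 9 lets us replace their values by their means. The opponent can keep the probability of a fault at most $p$. For a relay this is Lemma 7. For a signal it is the central limit theorem, as $\Pr(\mathcal N>\sqrt w)<p$.

*Root label 0.* A fault is now a relay with input $0$ and output $1$. Let the player veto every candidate equal to $1$, as long as vetoes remain. With at most $T$ faults, the stack holds only zeros and the cost is $0$. By Lemma 7, the opponent cannot raise the probability of a fault above $p$. At nodes consistent with this policy, the same induction gives

$$J^*\le(z+pm)/T+o_P(1).$$

At the root, $z=0$ and $pm/T=4(s+1)p\le1/10$. This proves (15).

### B.4 Choice of Parameters

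A single path of $H$ steps, with final cost $0$ or $1$, shows that $\mathcal C(N)\ge H\ge N$. This covers the cases where the integer $k$ below is zero. Each construction uses at most $KN/2$ coins and a bounded number of other steps, so it fits within the horizon for large $N$.

**Without decisions —** Let $\kappa_0$ be the value of (1) at $D=0$. Take a chain with $k=\lfloor c\kappa_0\rfloor$ and $w=K/(2k)$, for a small absolute constant $c$.

- If $\ell\ge K$, then $k\le2c\ell/\ln(e+\ell/K)$ and $1/w\le e+\ell/K$. By (12), $-\ln(1-2p(w))$ is at most an absolute multiple of $\ln(e+\ell/K)$.
- If $\ell<K$, then $k\le2cK$ and $w\ge\ln(e+K/\ell)/(4c)$. By (12), $2p(w)\le1/(e+K/\ell)$ for small $c$, so $-\ln(1-2p(w))\le2\ell/K$.

In both cases, for small $c$,

$$(1-2p(w))^k>e^{-\ell/2}=\sqrt\epsilon\ge2\epsilon.$$

By (13) and (14), $\mathcal C(N)\ge N^{\Omega(\kappa_0)}$.

**With decisions —** Let $D'=\min(D,K)$. If $\ell\ge K$, or if $D'$ is at most an absolute multiple of $\ell$, then $\kappa=O(\kappa_0)$ and we are done. Otherwise put $R=K/D'\ge1$, so that $\kappa=O(K/\ln(e+R))$. Take a stack with

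$$w=A\ln(e+R),\qquad s=\Big\lceil\frac R{\ln(e+R)}\Big\rceil,\qquad T=\Big\lfloor\frac{D'}{32A}\Big\rfloor .$$

Since $s+1\le e+R$, (12) gives $(s+1)p(w)\le1/40$ for a large enough absolute constant $A\ge1$. In the present case we may assume $D'\ge32A$, so $T\ge D'/(64A)$.

A trajectory has at most $4T\le D$ decisions. Its number of coins is at most $4T(s+1)wN\le16ATRN\le KN/2$. The rank of the costs is

$$Ts\ge\frac K{64A\ln(e+R)}=\Omega(\kappa).$$

As $4/5>2\epsilon$, (13) and (15) complete the proof of Theorem 2. □
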